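\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nt}{n_{\mathrm T}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}

\title{The High-SNR Capacity of Per-Antenna-Constrained MISO Optical Intensity Channels With Two Fading Luminaires}
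\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies multiple-input single-output (MISO) optical intensity channels with per-antenna peak- and average-intensity constraints when only the receiver knows the channel gains. The antennas are grouped into luminaires, and antennas in one luminaire fade together. For two luminaires, each with any number of antennas and arbitrary average intensities, we determine the ergodic, outage and compound capacities up to a term that vanishes at high signal-to-noise ratio (SNR). The fading law is arbitrary apart from a logarithmic moment condition. The ergodic value is given by a finite-dimensional convex program built from the growth rate of a log-optimal portfolio.

These results rest on a new entropy comparison. For every pair of bounded random variables, however dependent, there is a comonotonic pair with marginals that are smaller in convex order and with at least as much entropy in \emph{every} nonnegative linear combination. Both restrictions in the capacity result are needed: comonotonic inputs can be strictly suboptimal for three luminaires at high SNR, and for two luminaires at finite SNR. For any number of luminaires with prescribed average intensities, we also give the exact capacity below an explicit SNR threshold.
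\end{abstract}

\section{Introduction}

An intensity-modulated optical link carries information in the brightness of light emitting diodes (LEDs). Each LED has a limited peak intensity, and its average intensity is fixed or bounded by lighting requirements. The resulting optical intensity channel (OIC) is well understood at high SNR when the transmitter knows the gains. Results are available for one LED \cite{LMW}, and for several LEDs with a total average-intensity budget \cite{MWW,LMWW,Yang}.

Chen, Li, Zhang, Zhang and Zhou \cite{Chen} treated the MISO channel with a separate average constraint on each LED. They showed that the possible noiseless outputs are described by a convex-order constraint. They also showed that each such output is produced by a \emph{comonotonic} input, in which all LEDs are nondecreasing functions of one random variable. This reduces the channel to a scalar one and gives its asymptotic capacity. Some channels with several photodetectors are covered in \cite{ChenMIMO}, and the low-SNR slope is studied in \cite{CRA}.

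The reduction in \cite{Chen} is made for one gain vector. Under turbulence, shadowing or mobility, and in multicast, one input has to serve many gain vectors. For radio channels with per-antenna power constraints, Vu \cite{Vu} solved both the known-gain and the Rayleigh-fading problem. For optical links, sending the same signal from all LEDs is known to perform well under fading \cite{SU}, but this is not possible when the LEDs must have different averages. To our knowledge, the exact high-SNR capacity has not been determined for unequal averages and a general fading law, even with two LEDs.

The difficulty is that the entropies of many linear combinations of one random vector must be made large together. Cover and Zhang \cite{CZ} studied a single sum of two identically distributed variables. They showed that the comonotonic coupling maximizes its entropy if and only if the marginal is log-concave. Rearranging an input comonotonically can therefore lose entropy. Their converse argument, like its convex-order form in \cite{Yu}, compares with a log-concave density. Applied to each gain vector separately, it gives at best the known-gain capacity, which is in general too large (Corollary~\ref{cor:strict}).

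The main results are the following.
\begin{enumerate}
\item \textit{Comonotonic improvement of entropy.} Any bounded pair of random variables is dominated, in all nonnegative directions at once, by a comonotonic pair whose marginals are smaller in convex order; see Theorem~\ref{thm:improve}. The closest statement we know is the comonotonic improvement theorem of Landsberger and Meilijson \cite{LM}, which preserves one fixed sum.
\item \textit{High-SNR capacities for two luminaires.} Comonotonic inputs attain the ergodic, outage and compound capacities asymptotically. The ergodic value is a convex program with two variables per LED; see Theorem~\ref{thm:high}. The result extends to any number of independently Gamma-faded LEDs with a common scale and two average-intensity levels; see Corollary~\ref{cor:gamma}.
\item \textit{Value of channel knowledge.} For two luminaires at high SNR, finite-valued side information raises the ergodic capacity by at most its mutual information with the fading; see Corollary~\ref{cor:side}.
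\item \textit{Exact low-SNR capacity.} With prescribed averages and any number of luminaires, one on--off input is optimal for every gain vector whose total gain is at most twice the noise standard deviation; see Theorem~\ref{thm:low}.
\item \textit{Sharpness.} The entropy comparison is false for three variables, and comonotonic inputs are not always optimal for two luminaires at finite SNR; see Theorem~\ref{thm:limits}.
\end{enumerate}

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:prelim} collects the tools. Sec.~\ref{sec:improve} states the entropy results and Sec.~\ref{sec:cap} the capacity results. The entropy results are derived in Sec.~\ref{sec:deriv}, and the longer capacity proofs are in the appendices.

Logarithms are natural. The variable $U$ is uniform on $(0,1)$, $\one$ is the all-one vector, and $\mathbf e_j$ is the $j$-th unit vector. Integrals without limits are over $(0,1)$. The differential entropy $\hh(S)$ is $-\infty$ if $S$ has no density.

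\section{Channel Model, Problem Formulation, and Outline}\label{sec:model}

\subsection{Channel Model}
The $\nt$ LEDs are partitioned into luminaires $\mathcal G_1,\dots,\mathcal G_L$. LED $k$ has a fixed weight $h_k>0$, and the weights in each luminaire sum to one. The output is
\begin{equation}\label{eq:model}
Y=\bT\cdot\bS+Z,\qquad S_j=\sum_{k\in\mathcal G_j}h_kX_k,\qquad Z\sim\mathcal N(0,\sigma^2).
\end{equation}
The fading vector $\bT\in\R_+^L\setminus\{\bm 0\}$ is known to the receiver only, and $\bX$, $\bT$, $Z$ are independent. The law $P$ of $\bT$ is arbitrary, except that $\E\bigl|\log\|\bT\|_1\bigr|<\infty$. A luminaire may consist of a single LED.

The inputs satisfy $0\le X_k\le1$. For given $\alpha_k\in(0,1)$, and in the terminology of \cite{Chen}, the equal-cost channel (EC-OIC) requires $\E X_k=\alpha_k$, and the bounded-cost channel (BC-OIC) requires $\E X_k\le\alpha_k$. An input meeting the constraints is \emph{feasible}.

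\subsection{Problem Formulation}
Write $\II_\sigma(\bX;\bt)=\II(\bX;\bt\cdot\bS+Z)$. For a function $f$ of $\bt$, let $\langle f\rangle$ denote any one of
\begin{equation}\label{eq:criteria}
\E f(\bT),\qquad
\sup\bigl\{R:\mathbb P\{f(\bT)\ge R\}\ge1-\epsilon\bigr\},\qquad
\inf_{\bt\in\mathcal H}f(\bt).
\end{equation}
Here $\epsilon\in(0,1)$, and $\mathcal H\subset\R_+^L\setminus\{\bm0\}$ is nonempty and compact. The ergodic, $\epsilon$-outage and compound capacities are the corresponding values of
\[
\CC(\sigma)=\sup_{\bX\text{ feasible}}\bigl\langle\II_\sigma(\bX;\cdot)\bigr\rangle .
\]
We want the high-SNR \emph{offset}
\begin{equation}\label{eq:offset}
\lim_{\sigma\downarrow0}\Bigl\{\CC(\sigma)+\tfrac12\log(2\pi e\sigma^2)\Bigr\}.
\end{equation}

\subsection{Outline of Approach}
\begin{itemize}
\item \textit{Stage 1:} The offset is the maximum of $\langle\hh(\bt\cdot\bS)\rangle$ over feasible inputs.
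\item \textit{Stage 2:} For comonotonic inputs, the ergodic problem splits into one portfolio problem for each quantile level $u$. The constraints enter through prices that are concave functions of $u$.
\item \textit{Stage 3:} For $L=2$, the same prices bound the entropy of every input. This is the main step.
\item \textit{Stage 4:} The bound holds for every fading law, so a separation argument gives one comonotonic input that is at least as good at every gain vector.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantile Functions and Entropy}
Let $S$ be bounded, with distribution function $F$ and quantile function $Q_S$. We use the classical identity (cf.\ \cite{Vasicek})
\begin{equation}\label{eq:hq}
\hh(S)=\int\log Q_S'(u)\dd u ,
\end{equation}
where $Q_S'$ is the almost-everywhere derivative. No regularity is needed. On the absolutely continuous part of the law, $Q_S'=1/F'(Q_S)$ almost everywhere. On the singular part, $Q_S'=0$ almost everywhere.

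A vector is \emph{comonotonic} if it has the law of $\bQ(U)$, where every coordinate of $\bQ$ is nondecreasing. By \eqref{eq:hq}, such a vector satisfies
\begin{equation}\label{eq:ftheta}
f_{\bt}(\bQ)\triangleq\hh\bigl(\bt\cdot\bQ(U)\bigr)=\int\log\bigl(\bt\cdot\bQ'(u)\bigr)\dd u,\qquad\bt\in\R_+^L .
\end{equation}
In particular, $f_{\bt}$ is concave in $\bQ$.

Differential entropy is upper semicontinuous under weak convergence with convergent second moments. This follows from the lower semicontinuity of relative entropy with respect to a Gaussian law.

\subsection{Convex Ordering and Weighted Spreads}
Put $T_v(S)=\int_v^1Q_S(u)\dd u$. This function and the stop-loss transform determine each other:
\[
T_v(S)=\min_t\bigl\{(1-v)t+\E(S-t)_+\bigr\},\qquad
\E(S-t)_+=\max_{v\in[0,1]}\bigl\{T_v(S)-(1-v)t\bigr\}.
\]
The first formula shows that $T_v$ is \emph{sublinear} in $S$, that is, subadditive and positively homogeneous. The convex order $S'\cx S$ holds if and only if $\E S'=\E S$ and $T_v(S')\le T_v(S)$ for all $v$ \cite{SS}.

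For a continuous function $g$ on $[0,1]$, define the weighted spread
\[
D_g(S)=\int g\dd Q_S .
\]
Let $G_v(u)=\min\{u,v\}-uv$. Integration by parts gives
\begin{equation}\label{eq:basic}
D_{1-u}(S)=\E S-\operatorname{ess\,inf}S,\quad
D_{u}(S)=\operatorname{ess\,sup}S-\E S,\quad
D_{G_v}(S)=T_v(S)-(1-v)\E S .
\end{equation}
All three are sublinear in $S$. Every $g\in C^2[0,1]$ satisfies $g(u)=(1-u)g(0)+ug(1)-\int G_v(u)g''(v)\dd v$, so
\begin{equation}\label{eq:green}
D_g=g(0)D_{1-u}+g(1)D_u-\int g''(v)D_{G_v}\dd v .
\end{equation}
Hence $D_g$ is sublinear when $g$ is nonnegative and concave. This extends to continuous $g$ by approximation with Bernstein polynomials, which preserve sign and concavity.

\subsection{Decomposability}
Let $\bar X_k$ be the indicator of $\{U>1-\alpha_k\}$, and let $\bar S_j=\sum_{k\in\mathcal G_j}h_k\bar X_k$. The input $\bar\bX$ is the maximally correlated binary input of \cite{CRA}, and $\bar S_j$ has the maximally convex distribution of \cite{Chen}. Every feasible input satisfies
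\begin{equation}\label{eq:nec}
T_v(S_j)\le\sum_{k\in\mathcal G_j}h_k\min\{\alpha_k,1-v\}=T_v(\bar S_j).
\end{equation}
The converse is the decomposition theorem of Chen et al.

\begin{proposition}[{\cite[Theorems 1 and 2]{Chen}}]\label{prop:dec}
Let $S$ take values in $[0,1]$, with $T_v(S)\le T_v(\bar S_j)$ for all $v$. Then $Q_S=\sum_{k\in\mathcal G_j}h_kQ_k$ for some nondecreasing $Q_k:(0,1)\to[0,1]$ with $\int Q_k\le\alpha_k$. If $\E S=\E\bar S_j$, then $\int Q_k=\alpha_k$ for all $k$.
\end{proposition}
\begin{proof}
The equal-mean case is \cite[Theorem 1]{Chen}. The normalization of the $\alpha_k$ made there is removed by merging LEDs with equal $\alpha_k$ and by the reflection $X_k\mapsto1-X_k$.

If $\E S<\E\bar S_j$, choose $c>0$ with $\E\max\{S,c\}=\E\bar S_j$. Comparing stop-loss transforms shows that $\max\{S,c\}\cx\bar S_j$. Decompose this variable and multiply each component by $\min\{Q_S/c,1\}$.
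\end{proof}

Using the same $U$ in all luminaires gives a comonotonic input.

\subsection{Log-Optimal Portfolios}
For $\bq\in\R_+^L$ and $\bl\in(0,\infty)^L$, define
\begin{equation}\label{eq:W}
\Phi(\bq)=\E\log(\bT\cdot\bq),\qquad
W_P(\bl)=\max_{\bq\in\R_+^L}\{\Phi(\bq)-\bl\cdot\bq\}.
\end{equation}
Optimizing the scale of $\bq$ gives $\bl\cdot\bq=1$. Thus
\[
W_P(\bl)+1=\max_{\beta_j\ge0,\ \sum_j\beta_j=1}\E\log\sum_j\beta_j\frac{\Theta_j}{\ell_j}.
\]
This is Kelly's optimal growth rate in a market where asset $j$ costs $\ell_j$ and pays $\Theta_j$ \cite[Ch.~16]{CT}. The function $W_P$ is finite, convex, continuous and nonincreasing in each coordinate.

\section{Comonotonic Improvement of Entropy}\label{sec:improve}

\begin{theorem}[Comonotonic improvement]\label{thm:improve}
Let $S_1,S_2$ be bounded random variables with any joint law. There is a comonotonic pair $(S_1^{\rm c},S_2^{\rm c})$ with $S_1^{\rm c}\cx S_1$ and $S_2^{\rm c}\cx S_2$ such that
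\[
\hh(\theta_1S_1^{\rm c}+\theta_2S_2^{\rm c})\ge\hh(\theta_1S_1+\theta_2S_2)\qquad\text{for all }\theta_1,\theta_2\ge0 .
\]
\end{theorem}
\begin{proof}See Sec.~\ref{sec:pf-improve}.\end{proof}

The new pair has the same means as the old one. It also obeys every bound on the range or on a convex cost of a single coordinate that the old pair obeys. Theorem~\ref{thm:improve} is obtained from the following dual statement, which is also our converse bound.

\begin{theorem}[Price inequality]\label{thm:price}
Let $\bS$ be a bounded random vector in $\R^L$, independent of $\bT$. Assume that $L=2$ or that $\bS$ is comonotonic. Then, for all positive, continuous and concave functions $\ell_1,\dots,\ell_L$ on $[0,1]$,
\begin{equation}\label{eq:price}
\hh(\bT\cdot\bS\mid\bT)\le\int W_P(\bl(u))\dd u+\sum_{j=1}^LD_{\ell_j}(S_j).
\end{equation}
\end{theorem}
\begin{proof}See Sec.~\ref{sec:pf-price}.\end{proof}

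\section{Capacity Results}\label{sec:cap}

\subsection{High-SNR Asymptotic Capacities}
For $\mathbf a,\mathbf b\in(0,\infty)^{\nt}$, let
\[
\ell_j^{\mathbf a,\mathbf b}(u)=\min_{k\in\mathcal G_j}\{a_k(1-u)+b_ku\},
\]
and define
\begin{equation}\label{eq:gamma}
\gamma(P)=\inf_{\mathbf a,\mathbf b}\left\{\sum_{k=1}^{\nt}h_k\bigl(a_k\alpha_k+b_k(1-\alpha_k)\bigr)+\int W_P\bigl(\bl^{\mathbf a,\mathbf b}(u)\bigr)\dd u\right\}.
\end{equation}
For the EC-OIC the infimum is over all positive $\mathbf a,\mathbf b$. For the BC-OIC it is restricted to $a_k\ge b_k$ for every $k$. The objective is convex, because $W_P$ is convex and nonincreasing and $\bl^{\mathbf a,\mathbf b}$ is concave in $(\mathbf a,\mathbf b)$.

\begin{theorem}[High-SNR capacities]\label{thm:high}
Consider the EC-OIC or the BC-OIC.
\begin{enumerate}
\item For every $L$, the maximum of $\hh(\bT\cdot\bS\mid\bT)$ over feasible comonotonic inputs is $\gamma(P)$, and this number is finite.
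\item If $L=2$, the ergodic capacity satisfies
\[
\CC(\sigma)=\log\frac1\sigma-\frac12\log2\pi e+\gamma(P)+o(1),\qquad\sigma\downarrow0 .
\]
\item If $L=2$, then for each criterion in \eqref{eq:criteria} the offset equals
\[
\max_{\bQ}\Bigl\langle\int\log\bigl(\bt\cdot\bQ'(u)\bigr)\dd u\Bigr\rangle ,
\]
where $\bQ=(Q_{S_1},Q_{S_2})$ ranges over feasible comonotonic inputs. The compound offset also equals the infimum of $\gamma(P)$ over finitely supported laws $P$ on $\mathcal H$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:high}.\end{proof}

\begin{remark}[Signaling]
Suppose that $(\mathbf a,\mathbf b)$ attains \eqref{eq:gamma}. An optimal comonotonic input then gives equality in $\Phi(\bQ')\le W_P(\bl)+\bl\cdot\bQ'$ almost everywhere, with $\bl=\bl^{\mathbf a,\mathbf b}$. So $\bQ'(u)$ is a log-optimal portfolio at the prices $\bl(u)$. For deterministic $\bT$, only the luminaires with the largest ratio $\theta_j/\ell_j(u)$ move at level $u$. The density of $\bt\cdot\bS$ at its $u$-quantile is then $\min_j\ell_j(u)/\theta_j$. This is piecewise affine in $u$, which describes the piecewise exponential law found in \cite{Chen}.
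\end{remark}

The ergodic result also covers some channels in which every LED fades separately.

\begin{corollary}[Gamma fading]\label{cor:gamma}
Let $Y=\sum_{k=1}^{\nt}\Gamma_kX_k+Z$, where the $\Gamma_k$ are independent Gamma variables with a common scale and arbitrary shapes. Suppose that the $\alpha_k$ take two values, and let $\Theta_j$ be the sum of the gains of the LEDs with the $j$-th value. Then the ergodic offset equals that of two single LEDs with these two values and with fading $(\Theta_1,\Theta_2)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\subsection{The Value of Channel Knowledge}

\begin{corollary}[Side information]\label{cor:side}
Let $L=2$. Let $V$ be a finite-valued variable, jointly distributed with $\bT$ and known at both ends. Allow the input law to depend on $V$, with the average-intensity constraints imposed after averaging over $V$. Then the ergodic offset lies between $\gamma(P)$ and $\gamma(P)+\II(\bT;V)$.
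\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The coefficient of $\II(\bT;V)$ cannot be lowered. Take two single LEDs with average $\alpha$, let $\bT$ be uniform on $\{\mathbf e_1,\mathbf e_2\}$, and let $V=\bT$. Each LED can then use the average $2\alpha$ while it is visible. The largest entropy on $[0,1]$ with mean $\alpha$ is $\log(e\alpha)+o(1)$ as $\alpha\downarrow0$, so the gain tends to $\log2$.

Channel knowledge has value even if the averages must be met in every state.

\begin{corollary}[Strict loss]\label{cor:strict}
Consider the EC-OIC with two single LEDs. Suppose that the direction of $\bT$ is not concentrated on two values. Then $\gamma(P)\le\E\,\gamma(\delta_{\bT})$, where $\gamma(\delta_{\bt})$ is the offset for the known gain $\bt$. Equality holds if and only if $\alpha_1=\alpha_2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

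\subsection{Exact Capacity at Low SNR}
The input $\bar\bX$ attains the low-SNR slope of the EC-OIC \cite{CRA,Chen}. The log-concavity argument of \cite{CZ,Yu} shows that it is exactly optimal on a range of SNRs.

\begin{theorem}\label{thm:low}
Consider the EC-OIC with any $L$. If $\|\bt\|_1\le2\sigma$, then $\II_\sigma(\bX;\bt)\le\II_\sigma(\bar\bX;\bt)$ for every feasible $\bX$. If all possible gain vectors satisfy this condition, then $\CC(\sigma)=\langle\II_\sigma(\bar\bX;\cdot)\rangle$ for each criterion in \eqref{eq:criteria}.
\end{theorem}
\begin{proof}
Let $p$ be the density of $\bar Y=\bt\cdot\bar\bS+Z$. A variable in $[0,\|\bt\|_1]$ has variance at most $\|\bt\|_1^2/4$. Therefore
\[
-(\log p)''(y)=\frac{\sigma^2-\operatorname{Var}(\bt\cdot\bar\bS\mid\bar Y=y)}{\sigma^4}\ge0,
\]
and $\psi(s)=-\E\log p(s+Z)$ is convex. Since $\bar\bS$ is comonotonic, \eqref{eq:nec} gives $T_v(\bt\cdot\bS)\le\sum_j\theta_jT_v(\bar S_j)=T_v(\bt\cdot\bar\bS)$. The means agree, so $\bt\cdot\bS\cx\bt\cdot\bar\bS$. Hence
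\[
\hh(\bt\cdot\bS+Z)\le\E\psi(\bt\cdot\bS)\le\E\psi(\bt\cdot\bar\bS)=\hh(\bar Y).\qedhere
\]
\end{proof}

\subsection{Limits of Comonotonic Signaling}
With known gains, comonotonic inputs suffice for every $\nt$ and every SNR \cite{Chen}. With unknown gains, neither extension of Theorem~\ref{thm:high} holds.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item Take three single LEDs whose gains are independent and uniform on $\{1,2\}$. For some $(\alpha_1,\alpha_2,\alpha_3)$, the ergodic offset of the EC-OIC is strictly larger than $\gamma(P)$. In particular, Theorem~\ref{thm:improve} is false for three variables.
\item Take two single LEDs with $\alpha_1=\alpha_2=\frac12$ and $\sigma=1$. For some three-state fading law, comonotonic inputs do not achieve the ergodic capacity of the EC-OIC.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

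\section{Derivation of the Entropy Results}\label{sec:deriv}

Replacing $\bT$ by $\bT/\|\bT\|_1$ shifts $\hh(\bT\cdot\bS\mid\bT)$, $\Phi$ and $W_P$ by the same constant. In this section we therefore assume $\|\bT\|_1=1$.

\subsection{Portfolio Weights}
Let $L=2$, and suppose that $P$ has atoms at $\mathbf e_1$ and $\mathbf e_2$. Then $\Phi$ is smooth on $(0,\infty)^2$, has a negative definite Hessian, and tends to $-\infty$ at the axes. The maximizer in \eqref{eq:W} is therefore the unique solution of $\nabla\Phi(\bq)=\bl$, and it depends smoothly on $\bl$.

Fix smooth, positive, concave functions $\ell_1,\ell_2$ on $[0,1]$. Let $\bq(u)$ be the maximizer at $\bl(u)$, and define the weights
\[
g_{\bt}(u)=\frac1{\bt\cdot\bq(u)} .
\]
The equation $\nabla\Phi(\bq)=\bl$ reads
\begin{equation}\label{eq:kkt}
\E[\bT\,g_{\bT}(u)]=\bl(u).
\end{equation}
The individual weights $g_{\bt}$ need not be concave. The next lemma shows that this does no harm after averaging over $\bT$. Its last step is a sign-change argument of the kind used by Karlin and Novikoff \cite{KN}.

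\begin{lemma}\label{lem:key}
For every sublinear $\varphi:\R^2\to\R$ and every $u\in[0,1]$,
\[
\E\bigl[\varphi(\bT)\,g_{\bT}''(u)\bigr]\ge\varphi(\mathbf e_1)\ell_1''(u)+\varphi(\mathbf e_2)\ell_2''(u).
\]
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:kkt} twice gives $\E[\bT g_{\bT}'']=\bl''$. So equality holds for linear $\varphi$, and we may assume $\varphi(\mathbf e_1)=\varphi(\mathbf e_2)=0$.

Fix $u$ and put $w=\Theta_1q_1/(\bT\cdot\bq)\in[0,1]$. Then $\bT g_{\bT}=(w/q_1,(1-w)/q_2)$. By homogeneity,
\[
\varphi(\bT)g_{\bT}=f(w),\qquad f(w)\triangleq\varphi\Bigl(\frac w{q_1},\frac{1-w}{q_2}\Bigr).
\]
The function $f$ is convex, and $f(0)=f(1)=0$. Direct differentiation gives
\begin{equation}\label{eq:R}
\frac{g_{\bT}''}{g_{\bT}}=2\Bigl(\frac{\bT\cdot\bq'}{\bT\cdot\bq}\Bigr)^2-\frac{\bT\cdot\bq''}{\bT\cdot\bq}.
\end{equation}
Both ratios on the right are affine in $w$. Hence \eqref{eq:R} equals $R(w)$ for a convex polynomial $R$ of degree at most two. Concavity of the prices gives
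\begin{equation}\label{eq:mom}
\E[wR(w)]=q_1\ell_1''\le0,\qquad\E[(1-w)R(w)]=q_2\ell_2''\le0 .
\end{equation}
We must show that $\E[f(w)R(w)]\ge0$.

If $R\ge0$ on $[0,1]$, then \eqref{eq:mom} forces $R(w)=0$ almost surely, and we are done. Otherwise $\{R<0\}\cap[0,1]$ is an interval with endpoints $w_0<w_1$. Let $\lambda$ be the affine function that agrees with $f$ at $w_0$ and $w_1$. On $[w_0,w_1]$ we have $f\le\lambda$ and $R\le0$. On the rest of $[0,1]$ we have $f\ge\lambda$ and $R\ge0$. Thus $(f-\lambda)R\ge0$ on $[0,1]$. Moreover $\lambda(0)\le f(0)=0$ and $\lambda(1)\le f(1)=0$. By \eqref{eq:mom},
\[
\E[fR]\ge\E[\lambda R]=\lambda(1)\,\E[wR]+\lambda(0)\,\E[(1-w)R]\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:pf-price}
If $\bS$ is comonotonic, integrate $\Phi(\bQ')\le W_P(\bl)+\bl\cdot\bQ'$ over $u$. The claim follows from \eqref{eq:ftheta} and $\int\ell_jQ_j'\le D_{\ell_j}(S_j)$.

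Now let $L=2$ and let $\bS$ be arbitrary. By Bernstein approximation we may assume that $\bl$ is smooth. For $\eta\in(0,1)$, construct $\bq$ and $g_{\bt}$ as above for the law
\[
P_\eta=(1-\eta)P+\frac\eta2(\delta_{\mathbf e_1}+\delta_{\mathbf e_2}).
\]
Expand $D_{g_{\bt}}(\bt\cdot\bS)$ by \eqref{eq:green} and average over $P_\eta$. Each functional in \eqref{eq:basic}, applied to $\bt\cdot\bS$, is a sublinear function $\varphi(\bt)$. For the two boundary terms, use $\varphi(\bt)\le\theta_1\varphi(\mathbf e_1)+\theta_2\varphi(\mathbf e_2)$, the positivity of $g_{\bt}$, and \eqref{eq:kkt}. For the integral term, use Lemma~\ref{lem:key}. The result is
\begin{align}
\int_{\R_+^2} D_{g_{\bt}}(\bt\cdot\bS)\,P_\eta(\mathrm d\bt)
&\le\sum_{j=1}^2\Bigl\{\ell_j(0)D_{1-u}(S_j)+\ell_j(1)D_u(S_j)-\int\ell_j''(v)D_{G_v}(S_j)\dd v\Bigr\}\notag\\
&=\sum_{j=1}^2D_{\ell_j}(S_j).\label{eq:spread}
\end{align}
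Next, \eqref{eq:hq} and $\log x\le gx-1-\log g$ give, for each $\bt$,
\[
\hh(\bt\cdot\bS)\le D_{g_{\bt}}(\bt\cdot\bS)+\int\bigl[\log(\bt\cdot\bq(u))-1\bigr]\dd u .
\]
Average this inequality over $P$. Since $\bl\cdot\bq=1$, the second term contributes at most $\int W_P(\bl)$. The first term is nonnegative and $P\le P_\eta/(1-\eta)$. By \eqref{eq:spread}, it contributes at most $(1-\eta)^{-1}\sum_jD_{\ell_j}(S_j)$. Letting $\eta\downarrow0$ proves \eqref{eq:price}.\qed

\subsection{Two Duality Lemmas}
The first lemma produces a comonotonic vector that attains the best price bound. It holds for every $L$.

\begin{lemma}\label{lem:dual}
Let $\mathcal K$ be a convex cone of nonnegative continuous functions on $[0,1]$ that contains the nonnegative constants. Let $\nu_1,\dots,\nu_L$ be finite nonnegative measures on $(0,1)$. Suppose that
\[
\kappa=\inf\Bigl\{\int W_P(\bl(u))\dd u+\sum_j\int\ell_j\dd\nu_j:\ \ell_j\in\mathcal K,\ \ell_j>0\Bigr\}>-\infty .
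\]
Then there are integrable functions $q_j\ge0$ such that $\int\Phi(\bq(u))\dd u\ge\kappa$, and $\int\ell q_j\dd u\le\int\ell\dd\nu_j$ for all $\ell\in\mathcal K$ and all $j$.
\end{lemma}
\begin{proof}
On $C[0,1]^L$, let $\Lambda(\bl)=\int W_P(\bl)$ for positive $\bl$, and let $N(\bl)=\sum_j\int\ell_j\dd\nu_j$ for $\bl\in\mathcal K^L$. Set both to $+\infty$ elsewhere. They are convex and finite at $\one$, and $\Lambda$ is continuous there. The Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Brezis} gives a vector $\mathbf m$ of finite signed measures on $[0,1]$ with
\[
\kappa=\inf_{\bl}\{\Lambda(\bl)+\mathbf m(\bl)\}+\inf_{\bl}\{N(\bl)-\mathbf m(\bl)\},\qquad
\mathbf m(\bl)=\sum_j\int_{[0,1]}\ell_j\dd m_j .
\]
The second infimum is finite and is taken over a cone, so it is zero. Hence $\int_{[0,1]}\ell\dd m_j\le\int\ell\dd\nu_j$ for $\ell\in\mathcal K$. The first infimum is finite and $\Lambda$ is nonincreasing, so each $m_j$ is nonnegative. Let $q_j$ be the density of the absolutely continuous part of $m_j$. It satisfies the required constraints.

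We have $\kappa\le\Lambda(\bl)+\mathbf m(\bl)$ for positive continuous $\bl$. By Lusin's theorem and bounded convergence, this extends to Borel $\bl$ bounded away from $0$ and $\infty$. Fix $\eta>0$. Take $\bl=\eta\one$ on a Lebesgue-null set that carries the singular part of $\mathbf m$, and $\bl=\nabla\Phi(\bq+\eta\one)+\eta\one$ elsewhere. Its coordinates lie in $[\eta,\eta+1/\eta]$. Concavity of $\Phi$ and the identity $\nabla\Phi(\mathbf x)\cdot\mathbf x=1$ give, almost everywhere,
\[
W_P(\bl)\le\Phi(\bq+\eta\one)-1,\qquad\bl\cdot\bq\le1+\eta\,\one\cdot\bq .
\]
Therefore $\kappa\le\int\Phi(\bq+\eta\one)\dd u+\eta\sum_jm_j([0,1])$. Let $\eta\downarrow0$ and use monotone convergence.
\end{proof}

The second lemma passes from averages to individual gain vectors.

\begin{lemma}\label{lem:sep}
Let $\mathcal Q$ be a nonempty convex set of uniformly bounded vectors of quantile functions, compact in $L^1(0,1)$. Let $t$ be a real function on a set $\mathcal T\subset\R_+^L\setminus\{\bm0\}$. Suppose that, for every finitely supported law of $\bT$ on $\mathcal T$, some $\bQ\in\mathcal Q$ has $\E f_{\bT}(\bQ)\ge\E t(\bT)$. Then some $\bQ\in\mathcal Q$ has $f_{\bt}(\bQ)\ge t(\bt)$ for all $\bt\in\mathcal T$.
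\end{lemma}
\begin{proof}
Each $f_{\bt}$ is concave, upper semicontinuous and bounded above on $\mathcal Q$. By the finite intersection property, it is enough to treat finitely many points $\bt_1,\dots,\bt_n$. Consider
\[
A=\{\mathbf z\in\R^n:\text{ for some }\bQ\in\mathcal Q,\ z_i\le f_{\bt_i}(\bQ)\text{ for all }i\}.
\]
This set is closed and convex, and it is bounded above in each coordinate. It is nonempty, by the hypothesis for the uniform law.

Suppose that $\mathbf t=(t(\bt_i))_i\notin A$. Then $\mathbf p\cdot\mathbf t>\sup_{\mathbf z\in A}\mathbf p\cdot\mathbf z$ for some vector $\mathbf p$. Since $A$ is closed downward, $\mathbf p$ is nonnegative. Since $A$ is bounded above, we may perturb and normalize $\mathbf p$ to a strictly positive probability vector. This contradicts the hypothesis for the law $\mathbf p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:improve}}\label{sec:pf-improve}
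Let $\mathcal Q$ consist of the pairs of quantile functions with $Q_j(U)\cx S_j$ for $j=1,2$. These conditions are linear in $Q_j$ and confine $Q_j$ between the essential bounds of $S_j$. So $\mathcal Q$ is convex, and it is compact by Helly's selection theorem. Put $t(\bt)=\hh(\bt\cdot\bS)$, and let $\mathcal T$ be the set of $\bt\in\R_+^2$ where this is finite. For other $\bt$ there is nothing to prove.

Fix a finitely supported law $P$ on $\mathcal T$. Apply Lemma~\ref{lem:dual} with $\nu_j=\mathrm dQ_{S_j}$ and with $\mathcal K$ the cone of all nonnegative continuous concave functions. Theorem~\ref{thm:price} gives $\kappa\ge\E t(\bT)$. Define $Q_j(u)=c_j+\int_0^uq_j$, with $c_j$ chosen so that $\int Q_j=\E S_j$.

Each $G_v$ belongs to $\mathcal K$, so \eqref{eq:basic} gives $T_v(Q_j(U))\le T_v(S_j)$. Thus $\bQ\in\mathcal Q$, and
\[
\E f_{\bT}(\bQ)=\int\Phi(\bq)\dd u\ge\E t(\bT).
\]
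Lemma~\ref{lem:sep} completes the proof.\qed

\section{Conclusion}
For two luminaires, comonotonic inputs remain asymptotically optimal at high SNR when the transmitter does not know the gains. This holds for the ergodic, outage and compound criteria. The known-gain maximum-entropy problem is replaced by a family of portfolio problems, one for each quantile level.

For three or more luminaires, $\gamma(P)$ is still the best ergodic offset of comonotonic inputs, but it can fall below that of the capacity. We do not determine the high-SNR capacity in that case, apart from Corollary~\ref{cor:gamma}. In particular, we do not know whether $\gamma(P)$ is exact for independent Gamma or log-normal gains with arbitrary average intensities.

\appendix

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

\begin{lemma}\label{lem:limit}
For every $L$ and each criterion in \eqref{eq:criteria}, the limit \eqref{eq:offset} exists. It equals the maximum of $\langle\hh(\bt\cdot\bS)\rangle$ over feasible inputs. The same holds if the inputs are restricted to be comonotonic.
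\end{lemma}
\begin{proof}
The expression in \eqref{eq:offset} equals $\sup_{\bX}\langle\hh(\bt\cdot\bS+Z)\rangle$. Since $\hh(\bt\cdot\bS+Z)\ge\hh(\bt\cdot\bS)$, its lower limit is at least $\sup_{\bX}\langle\hh(\bt\cdot\bS)\rangle$.

Choose $\sigma_m\downarrow0$ and feasible inputs $\bX^m$ that approach the upper limit. After passing to a subsequence, $\bX^m$ converges weakly to a feasible $\bX$. The limit is comonotonic if every $\bX^m$ is. Put $F_m(\bt)=\hh(\bt\cdot\bS^m+Z_m)$, where $Z_m\sim\mathcal N(0,\sigma_m^2)$. Upper semicontinuity gives $\limsup_mF_m(\bt)\le\hh(\bt\cdot\bS)$ for every $\bt$.

It remains to check that $\limsup\langle F_m\rangle\le\langle\limsup F_m\rangle$. For the compound criterion this is immediate. For the ergodic criterion it is Fatou's lemma, with the integrable upper bound $\frac12\log2\pi e(\|\bt\|_1^2+\sigma_1^2)$. For the outage criterion, suppose that $\mathbb P\{F_m(\bT)\ge R\}\ge1-\epsilon$ for infinitely many $m$. Then $\mathbb P\{\limsup F_m(\bT)\ge R\}\ge1-\epsilon$ as well.
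\end{proof}

\paragraph{Converse.}
Let $\ell_j=\ell_j^{\mathbf a,\mathbf b}$. The functional $D_{\ell_j}$ is sublinear, and $\ell_j(u)\le a_k(1-u)+b_ku$ for $k\in\mathcal G_j$. By \eqref{eq:basic}, every input in $[0,1]^{\nt}$ satisfies
\begin{equation}\label{eq:cost}
D_{\ell_j}(S_j)\le\sum_{k\in\mathcal G_j}h_kD_{\ell_j}(X_k)\le\sum_{k\in\mathcal G_j}h_k\bigl(a_k\E X_k+b_k(1-\E X_k)\bigr).
\end{equation}
For feasible inputs we may replace $\E X_k$ by $\alpha_k$ in this bound. For the BC-OIC this uses $a_k\ge b_k$. Theorem~\ref{thm:price} now gives $\hh(\bT\cdot\bS\mid\bT)\le\gamma(P)$ for every feasible comonotonic input, and for every feasible input when $L=2$.

For small $\eta>0$, the input $X_k=\alpha_k+\eta(U-\frac12)$ is feasible and comonotonic. Hence
\begin{equation}\label{eq:finite}
\gamma(P)\ge\log\eta+\E\log\|\bT\|_1>-\infty .
\end{equation}

\paragraph{Achievability.}
Apply Lemma~\ref{lem:dual} with
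\[
\nu_j=\mathrm dQ_{\bar S_j}=\sum_{k\in\mathcal G_j}h_k\delta_{1-\alpha_k}.
\]
For the EC-OIC, let $\mathcal K$ be the cone of nonnegative continuous concave functions. For the BC-OIC, keep only the nonincreasing ones.

Given positive $\ell_j\in\mathcal K$, let $a_k(1-u)+b_ku$ be a supporting line of $\ell_j$ at $1-\alpha_k$, for each $k\in\mathcal G_j$. Then $a_k,b_k>0$, and $a_k\ge b_k$ in the bounded-cost case. Also $\ell_j^{\mathbf a,\mathbf b}\ge\ell_j$ and $\ell_j(1-\alpha_k)=a_k\alpha_k+b_k(1-\alpha_k)$. Since $W_P$ is nonincreasing, it follows that $\kappa\ge\gamma(P)$. The lemma therefore gives $\bq$ with $\int\Phi(\bq)\ge\gamma(P)$.

For the EC-OIC, put $Q_j(u)=c_j+\int_0^uq_j$, with mean $\E\bar S_j$. The test functions $G_v$ show that $Q_j(U)\cx\bar S_j$. In particular $0\le Q_j\le1$.

For the BC-OIC, put $Q_j(u)=\int_0^uq_j$. The test function $1$ gives $Q_j\le1$. The test functions $\min\{1-u,1-v\}$ give
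\[
T_v(Q_j(U))=\int\min\{1-u,1-v\}\,q_j(u)\dd u\le\sum_{k\in\mathcal G_j}h_k\min\{\alpha_k,1-v\}=T_v(\bar S_j).
\]
In both cases, Proposition~\ref{prop:dec} realizes $\bQ(U)$ by a feasible comonotonic input. This proves part 1. Together with the converse and Lemma~\ref{lem:limit}, it proves part 2.

\paragraph{Part 3.}
Take a maximizer in Lemma~\ref{lem:limit} and apply Theorem~\ref{thm:improve} to its pair $(S_1,S_2)$. By \eqref{eq:nec} and Proposition~\ref{prop:dec}, the improved pair comes from a feasible comonotonic input. Each criterion is monotone, so this input is also a maximizer. Formula \eqref{eq:ftheta} gives the first claim.

Let $t_0$ be the infimum of $\gamma(P)$ over finitely supported laws on $\mathcal H$. It is finite by \eqref{eq:finite}. The compound offset is at most $t_0$, because an infimum is at most any average. For the reverse inequality, let $\mathcal Q$ be the set of pairs $(Q_{S_1},Q_{S_2})$ of feasible comonotonic inputs. This set is convex and compact. By part 1, Lemma~\ref{lem:sep} applies with $\mathcal T=\mathcal H$ and $t\equiv t_0$.\qed

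\section{Proofs of Corollaries~\ref{cor:gamma}--\ref{cor:strict}}\label{app:cor}

\paragraph{Corollary~\ref{cor:gamma}.}
Sending one signal from all LEDs in a class simulates the two-LED channel, so its offset is achievable. For the converse, put $\pi_k=\Gamma_k/\Theta_j$ for $k$ in class $j$. For independent Gamma variables with a common scale, the proportions $(\pi_k)$ are independent of the sums $(\Theta_1,\Theta_2)$. Conditionally on the proportions, the channel is therefore \eqref{eq:model} with $L=2$ and $h_k=\pi_k$.

Apply Theorem~\ref{thm:price} and \eqref{eq:cost} with $(a_k,b_k)$ constant in each class. The resulting bound does not depend on the proportions, and it is the objective of \eqref{eq:gamma} for two LEDs. Average over the proportions and use Lemma~\ref{lem:limit}.\qed

\paragraph{Corollary~\ref{cor:side}.}
The lower bound is obtained by ignoring $V$. Apply the proof of Lemma~\ref{lem:limit} to the finitely many conditional input laws. It shows that the offset is the maximum of $\hh(\bT\cdot\bS\mid\bT,V)$, where $\bX$ and $\bT$ are independent given $V$.

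Use Theorem~\ref{thm:price} and \eqref{eq:cost} conditionally on each value of $V$, with the same $(\mathbf a,\mathbf b)$. The right side of \eqref{eq:cost} is affine in the means, so averaging over $V$ gives
\[
\hh(\bT\cdot\bS\mid\bT,V)\le\sum_kh_k\bigl(a_k\alpha_k+b_k(1-\alpha_k)\bigr)+\int\E\,W_{P_{\bT|V}}\bigl(\bl^{\mathbf a,\mathbf b}(u)\bigr)\dd u .
\]
Barron and Cover \cite{BC} proved that side information raises the optimal growth rate of a market by at most its mutual information with the returns. In our notation, $\E W_{P_{\bT|V}}(\bl)\le W_P(\bl)+\II(\bT;V)$ for every $\bl$. Take the infimum over $(\mathbf a,\mathbf b)$.\qed

\paragraph{Corollary~\ref{cor:strict}.}
The inequality holds because $\hh(\bt\cdot\bS)\le\gamma(\delta_{\bt})$ in every state. If $\alpha_1=\alpha_2$, the input $X_1=X_2$ with the maximum-entropy law is optimal in every state.

Conversely, suppose that equality holds, and let $\bQ$ be an optimal comonotonic input. For almost every $\bt$, the variable $\bt\cdot\bQ(U)$ then has the unique known-gain maximum-entropy law. By \cite{Chen}, this law has a positive, continuous, piecewise exponential density on $[0,\|\bt\|_1]$. So $\bt\cdot\bQ$ increases from $0$ to $\|\bt\|_1$ with derivative $1/g_{\bt}$, where $g_{\bt}$ is positive, continuous and piecewise affine.

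Choose three such gain vectors with distinct directions and normalize them to $\|\bt\|_1=1$. Label them so that $\bt_2=s\bt_1+(1-s)\bt_3$ with $0<s<1$. Then
\[
\frac1{g_{\bt_2}}=\frac s{g_{\bt_1}}+\frac{1-s}{g_{\bt_3}} .
\]
On an interval where all three functions are affine, this is an identity of rational functions. Comparing poles and values at infinity shows that $g_{\bt_1}$ and $g_{\bt_3}$ are proportional there. By continuity, their ratio is constant on $[0,1]$, and by the normalization it equals one. Thus $\bt_1\cdot\bQ=\bt_3\cdot\bQ$. This gives $Q_1=Q_2$, and hence $\alpha_1=\alpha_2$.\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\subsection{Three LEDs at High SNR}
Put $\bxi=\bT/\|\bT\|_1$ and $\Sigma=\E[\bxi\bxi^{\mathsf T}]$, which is positive definite. Fix the directions
\[
\mathbf y=20(1,-1,0),\qquad\mathbf d=20(1,1,-2).
\]

\paragraph{Step 1: the best comonotonic input.}
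We have $\nabla\Phi(\one)=\frac13\one$ and $\nabla^2\Phi(\one)=-\Sigma$. So $\nabla\Phi$ has a smooth inverse $\hat\bq$ near $\frac13\one$, with derivative $-\Sigma^{-1}$ at that point. For small $\varepsilon>0$, put
\[
\bl(u)=\mathbf c(\varepsilon)-\varepsilon\bigl(u-\tfrac12\bigr)\Sigma\mathbf y,\qquad\bq(u)=\hat\bq(\bl(u)).
\]
By the implicit function theorem, we can choose a smooth $\mathbf c(\varepsilon)$ with $\mathbf c(0)=\frac13\one$ and $\int\bq=\one$. Define $\bQ(u)=\int_0^u\bq$ and $\bm\alpha=\int\bQ$.

The input $\bQ(U)$ is feasible for this $\bm\alpha$. Since $\nabla\Phi(\bq)=\bl$, we have $\Phi(\bq)=W_P(\bl)+\bl\cdot\bq$. With $\mathbf a=\bl(0)$ and $\mathbf b=\bl(1)$, we also have $\int\ell_kq_k=a_k\alpha_k+b_k(1-\alpha_k)$. So $\int\Phi(\bq)$ equals the objective of \eqref{eq:gamma} at $(\mathbf a,\mathbf b)$. By part 1 of Theorem~\ref{thm:high}, the input $\bQ(U)$ attains $\gamma(P)$.

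\paragraph{Step 2: a perturbation.}
Let $\chi\not\equiv0$ be smooth with compact support in $(0,1)$. Let $\zeta$ be a fair sign independent of $U$. For small $|\tau|$, the input
\[
\bX^\tau=\bQ(U)+\tau\zeta\chi(U)\,\mathbf d
\]
is feasible. Fix $\bt$, and let $p_\tau$ be the density of $\bt\cdot\bX^\tau$. The two maps $\bt\cdot\bQ\pm\tau(\bt\cdot\mathbf d)\chi$ are smooth increasing diffeomorphisms from $[0,1]$ onto $[0,\|\bt\|_1]$. So $p_\tau$ is positive on this interval, jointly smooth, and even in $\tau$. Its relative entropy with respect to $p_0$ is therefore $O(\tau^4)$, and
\[
\hh(\bt\cdot\bX^\tau)=-\E\log p_0(\bt\cdot\bX^\tau)+O(\tau^4).
\]
Write $g_{\bt}=1/(\bt\cdot\bq)$. At the point $\bt\cdot\bQ(u)$ we have $p_0=g_{\bt}(u)$, $(\log p_0)'=g_{\bt}'(u)$ and $(\log p_0)''=g_{\bt}(u)g_{\bt}''(u)$. Put $\bxi_u=\bT g_{\bT}(u)$ and $R_u=g_{\bT}''(u)/g_{\bT}(u)$. A Taylor expansion gives
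\begin{equation}\label{eq:gain}
\hh(\bT\cdot\bX^\tau\mid\bT)=\gamma(P)-\frac{\tau^2}2\int\chi(u)^2\,\E\bigl[(\mathbf d\cdot\bxi_u)^2R_u\bigr]\dd u+o(\tau^2).
\end{equation}

\paragraph{Step 3: the sign.}
As in \eqref{eq:R}, $R_u=2(\bxi_u\cdot\bq')^2-\bxi_u\cdot\bq''$. Since $\bl$ is affine, $\E[\bxi_uR_u]=\bl''=\bm0$. As $\varepsilon\downarrow0$, uniformly in $u$, we have $\bxi_u\to\bxi$ and $\bq'/\varepsilon\to\mathbf y$, while $\bq''/\varepsilon^2$ converges to a constant vector.

Put $A=\mathbf y\cdot\bxi$ and $B=\mathbf d\cdot\bxi$. It follows that $R_u/\varepsilon^2\to2r$ uniformly, where $r$ is $A^2$ minus its orthogonal projection onto the linear functions of $\bxi$. These functions are spanned by $1$, $A$ and $B$.

Listing the eight fading states shows that $(A,B)$ has the law of $\rho\mathbf v$. Here $\mathbf v$ is uniform on $\{(1,1),(-1,1),(0,-2)\}$. The factor $\rho$ is independent of $\mathbf v$ and takes the values $5,-4,0$ with probabilities $\frac38,\frac38,\frac14$. Its moments are
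\[
m_2=\frac{123}8,\qquad m_3=\frac{183}8,\qquad m_4=\frac{2643}8 .
\]
The variables $1,A,B$ are orthogonal, and $\E A^3=0$. Moreover,
\[
\E A^2=\tfrac23m_2,\quad\E B^2=2m_2,\quad\E[A^2B]=\tfrac23m_3,\quad\E B^3=-2m_3,\quad\E[A^2B^2]=\tfrac23m_4 .
\]
Hence $r=A^2-\frac23m_2-\frac{m_3}{3m_2}B$, and
\[
\E[B^2r]=\frac23\Bigl(m_4-2m_2^2+\frac{m_3^2}{m_2}\Bigr)<\frac23(331-472+35)<0 .
\]
For small fixed $\varepsilon$, the expectation in \eqref{eq:gain} is therefore negative for every $u$. So $\hh(\bT\cdot\bX^\tau\mid\bT)>\gamma(P)$ for small $\tau\neq0$, and Lemma~\ref{lem:limit} proves the first claim.

A comonotonic vector whose coordinates precede those of $\bX^\tau$ in convex order is feasible. Its average entropy is at most $\gamma(P)$, so it cannot dominate $\bX^\tau$ in every state. Thus Theorem~\ref{thm:improve} fails for three variables.

\subsection{Two LEDs at Finite SNR}
Let $C_0$ be the capacity of one LED with unit gain, average $\frac12$ and $\sigma=1$. For this channel the function $\psi$ in the proof of Theorem~\ref{thm:low} is strictly convex. The fair bit is therefore the only input that attains $C_0$.

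In the state $(c,c)$, the mutual information of two independent fair bits tends to $\frac32\log2$ as $c\to\infty$. Fix $c$ such that its value $J$ exceeds $\log2$. Let $\bT$ equal $(c,c)$ with probability $p$, and each of $\mathbf e_1,\mathbf e_2$ with probability $(1-p)/2$. Independent fair bits achieve the rate $(1-p)C_0+pJ$.

Feasible comonotonic laws form a weakly compact set, on which mutual information is continuous. So the best comonotonic rate is attained. Suppose that it is at least $(1-p)C_0+pJ$ along a sequence $p\downarrow0$. The maximizers then carry at least $J$ in the state $(c,c)$, and their mutual informations in the other two states tend to $C_0$.

A weak limit of the maximizers is thus comonotonic with fair-bit marginals, so $X_1=X_2$ almost surely. It carries at most $\log2<J$ in the state $(c,c)$, which is a contradiction. Hence comonotonic inputs are strictly suboptimal for all small $p>0$.\qed

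\end{document}
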